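# A $p^{5/2}\log(\epsilon T)/\epsilon$ Regret Lower Bound for Purely Private Convex Bandits at Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regret that pure $\epsilon$-differential privacy, $\epsilon\le1$, forces on a learner that minimizes convex costs over the unit ball of $\mathbb R^p$ from bandit feedback. For $p\ge2$ and $\epsilon T\ge p^5$, we show that every such learner has worst-case regret $\Omega(p^{5/2}\log(\epsilon T)/\epsilon)$. The bound holds even when each cost is one fixed function plus an independent random constant. That function can be taken to be strongly convex with a constant modulus, or to be a convex quadratic. The earlier lower bounds on the privacy term that we know of are linear in the dimension.

We also give an algorithm for i.i.d. costs whose mean is a convex quadratic with a minimizer of norm at most $1/2$. Its privacy term matches the lower bound up to a constant when $p^5\le\epsilon T\le e^{\sqrt p}$, and up to a factor $\log(\epsilon T)$ at longer horizons.

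## 1 Introduction

In bandit convex optimization, a learner plays points $w_1,\dots,w_T$ in a convex set $\mathcal C$. After playing $w_t$ it sees only the number $f_t(w_t)$. Its regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T f_t(w_t)-\min_{w\in\mathcal C}\sum_{t=1}^T f_t(w).$$
Throughout, $\mathcal C$ is the Euclidean unit ball of $\mathbb R^p$. A cost is *admissible* if it is convex, is 1-Lipschitz and has values in $[-1,1]$. Each cost belongs to one person, and the points played are public.

**Definition 1** (Differential privacy [DMNS06, TS13]). A learner is $\epsilon$-differentially private on a class $\mathcal F$ if, for all sequences $F,F'\in\mathcal F^T$ that differ in one cost and all measurable $S\subseteq\mathcal C^T$,
$$\Pr_F[(w_1,\dots,w_T)\in S]\le e^{\epsilon}\Pr_{F'}[(w_1,\dots,w_T)\in S].$$

For strongly convex costs, Thakurta and Smith [TS13] obtained regret $O(p\log^{2.5}T/\epsilon)$ with full information. With bandit feedback and an oblivious adversary they obtained $\tilde O(pT^{2/3}/\epsilon)$. Both bounds are linear in $p$. A natural target for improving the second is the nonprivate bandit regret plus the privacy cost $\tilde O(p/\epsilon)$ of the first. We show that this target is out of reach: the privacy term must be larger by a factor $p^{3/2}$, up to logarithms.

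### 1.1 Our Contributions

We consider two classes of admissible costs.

- $\mathcal F_{\rm sc}$ consists of those that are $10^{-5}$-strongly convex.
- $\mathcal F_{\rm quad}$ consists of those of the form $f^*+(w-w^*)^\top M(w-w^*)$, with $0\preceq M\preceq I$ and $\|w^*\|\le1/2$.

Our main result is a lower bound for each class (Theorem 2). One consequence is that a guarantee of the form $A(p)T^{0.99}+D(p,T)/\epsilon$ needs $D(p,T)=\Omega(p^{5/2}\log T)$ for large $T$, however large $A(p)$ is (Corollary 3). Our second result is an algorithm showing that the exponent $5/2$ is exact for i.i.d. costs with mean in $\mathcal F_{\rm quad}$ (Theorem 5).

| Setting | Upper bound | Lower bound (this paper) |
|---|---|---|
| Full information, strongly convex | $O(p\log^{2.5}T/\epsilon)$ [TS13] | |
| Bandit, strongly convex, oblivious | $\tilde O(pT^{2/3}/\epsilon)$ [TS13] | $\Omega(p^{5/2}\log(\epsilon T)/\epsilon)$ |
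| Bandit, i.i.d., mean in $\mathcal F_{\rm quad}$ | $O(p^{3/2}\sqrt T+p^{5/2}\log(\epsilon T)/\epsilon)$ (this paper) | $\Omega(p^{5/2}\log(\epsilon T)/\epsilon)$ |

*Table 1: Regret under pure privacy for $\epsilon T\ge p^5$. The last upper bound is stated for $\epsilon T\le e^{\sqrt p}$.*

The lower bound matters when $\epsilon$ is small: it dominates $p^{3/2}\sqrt T$ for $T$ up to about $p^2/\epsilon^2$. We have not tried to optimize constants.

### 1.2 Related Work

Jain, Kothari and Thakurta [JKT12] obtained polylogarithmic private regret for quadratic costs with full information, and [TS13] extended this to strongly convex costs. Additive privacy terms are known for linear costs with full information [AS17] and for stochastic linear bandits [HGFD22]. Private convex bandits were also studied in [ENV21]. The lower bounds on the privacy term that we know of come from finite-armed and linear bandits [SS18, AB22, Luu26]. They are linear in the number of arms or the dimension, with a factor $\log T$ in the instance-dependent versions.

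Without privacy, Bakhtiari et al. [BJLR26] achieve regret $\tilde O(p^{3/2}\sqrt T)$, and Rajaraman and Han [RH26] prove $\Omega(p^{4/3}\sqrt T)$ for large $T$. The latter is the closest work to ours. We take from it the idea of hiding the minimizer in the graph of a random matrix, and of tracking what is known about that matrix direction by direction. Its proof uses Fisher information and does not involve privacy. Ours is a change-of-measure argument that adds up a privacy cost over all scales of accuracy. A related lower bound for quadratics, on the number of gradient queries, is in [BHSW20].

Lemma 7 below is a pointwise form of an inequality of Karwa and Vadhan [KV18], which Azize and Basu [AB22] adapted to bandits. Our determinant potential is familiar from linear bandits [APS11], and Lemma 9 uses the Gaussian shift common in PAC-Bayes arguments. Hessian estimation for nonprivate quadratic bandits appears in [YWH+23].

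## 2 Private Bandit Learning: Lower Bound

### 2.1 The Hard Cost Functions

Let $d=\lfloor p/2\rfloor$ and $m=p-d$, and write $w=(a,b)\in\mathbb R^d\times\mathbb R^m$. Norms of matrices are operator norms. For $W\in\mathbb R^{m\times d}$ and $u\in\mathbb R^d$, define
$$f_{W,u}(a,b)=\theta\Big[\varphi(\|b-Wa\|)+h\big(\|a\|^2-2\langle u,a\rangle\big)\Big],\qquad\theta=10^{-3}.\tag{1}$$
For $\mathcal F_{\rm quad}$ we take $\varphi(x)=x^2$ and choose $h\in(0,1]$ later. For $\mathcal F_{\rm sc}$ we take $\varphi(x)=x+x^2$ and $h=1$. The costs are $f_t=f_{W,u}+\xi_t$, where the $\xi_t$ are independent and uniform on $[-1/4,1/4]$.

Call $(W,u)$ *good* if $\|W\|\le5$ and $\|u\|\le1/12$. For a good pair, $\|b-Wa\|\le6\|w\|$. Hence $f_{W,u}$ is 1-Lipschitz and bounded by $1/4$ on $\mathcal C$, and its minimizer $(u,Wu)$ has norm at most $1/2$. Also $\|w\|^2\le51(\|b-Wa\|^2+\|a\|^2)$, which gives strong convexity $2\theta/51\ge10^{-5}$ when $h=1$. So the costs lie in the required class.

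Writing $w_t=(a_t,b_t)$ and $\rho_t=\|b_t-Wa_t\|$, we have
$$\mathrm{Regret}(T)=\theta\sum_{t=1}^T\Big[\varphi(\rho_t)+h\|a_t-u\|^2\Big].\tag{2}$$

### 2.2 Regret Lower Bound

**Theorem 2** (Regret lower bound). *Let $p\ge2$, $0<\epsilon\le1$ and $\epsilon T\ge p^{3/2}$. Let $\mathcal F$ be $\mathcal F_{\rm sc}$ or $\mathcal F_{\rm quad}$. For every learner that is $\epsilon$-differentially private on $\mathcal F$, there is a function (1) with $(W,u)$ good on which*
$$\mathbb E[\mathrm{Regret}(T)]\ge c_0\min\left\{\frac{p\,T^{1/3}}{\epsilon^{2/3}},\ \frac{p^{5/2}}{\epsilon}\log\Big(e+\frac{\epsilon T}{p^{9/2}}\Big)\right\},$$
*where $c_0>0$ is universal. For $\epsilon T\ge p^5$ the right side is $\Omega(p^{5/2}\log(\epsilon T)/\epsilon)$.*

The proof is in Appendix A. Informally, $u$ can be learned cheaply only from points near the subspace $b=Wa$, so the learner must first learn $W$. Halving its error on $W$ takes about $p^2$ measurements of relative precision $1/\sqrt p$. Under privacy, each of them costs regret $\sqrt p/\epsilon$ whatever the current scale. About $\log(\epsilon T)$ halvings are needed.

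The proof must also cover learners that mix directions and scales arbitrarily. To do so, we let an imaginary observer keep a noisy copy of $W$ that the learner never sees. Although the copy is crude, its noise is independent of the learner's queries. It therefore predicts $\|b_t-Wa_t\|$ to relative precision $1/\sqrt p$ once its bias is removed, unless the query is unusually close to the subspace. Privacy limits how well the learner can tell these predictions from the truth.

**Corollary 3.** *Fix $\eta\in(0,1]$ and $p\ge2$. Suppose that for all $T$ and $\epsilon\le1$, some $\epsilon$-differentially private learner has expected regret at most $A(p)T^{1-\eta}+D(p,T)/\epsilon$ on i.i.d. costs from $\mathcal F_{\rm sc}$. Then $D(p,T)=\Omega(\eta\,p^{5/2}\log T)$ for all sufficiently large $T$. The same holds for $\mathcal F_{\rm quad}$.*

*Proof.* Apply Theorem 2 with $\epsilon=T^{\eta/2-1}$. Then $\log(\epsilon T)=\frac\eta2\log T$, while $\epsilon A(p)T^{1-\eta}\to0$. $\square$

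## 3 Private Bandit Learning for Quadratic Costs

The coefficients of a quadratic $g(v)=g(0)+2\langle\beta,v\rangle+v^\top\Gamma v$, with $\Gamma$ symmetric, satisfy
$$\begin{gathered}\beta_i=\frac{g(e_i)-g(-e_i)}4,\qquad\Gamma_{ii}=\frac{g(e_i)+g(-e_i)-2g(0)}2,\\ \Gamma_{il}=\frac{g(e_i+e_l)+g(-e_i-e_l)-g(e_i-e_l)-g(e_l-e_i)}8\quad(i<l).\end{gathered}\tag{3}$$
Algorithm 1 applies these formulas on ellipsoids adapted to the cost, and takes one regularized Newton step per scale. Let $\ell=\log(e+\epsilon T)$ and $\lambda=\sqrt p+\ell$, and let $C_0$ be a large universal constant.

---

**Algorithm 1** Private Newton steps for quadratic costs

**Input:** horizon $T$, dimension $p$, privacy parameter $\epsilon$.

Set $x_0=0$ and $P_0=I$. For $j=0,1,2,\dots$, until $T$ rounds have been played:

1. Set $\Delta_j=2^{-j}$, $B_j=\frac18\sqrt{\Delta_j}\,P_j^{-1/2}$ and $n_j=\lceil C_0(\lambda/(\epsilon\Delta_j)+\lambda^2/\Delta_j^2)\rceil$.
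2. For each occurrence of a point $v$ in (3), play $w=x_j+B_jv$ for $n_j$ fresh rounds. As the value of $g(v)$, use the average feedback, plus $\Delta_j\|w\|^2$, plus Laplace noise of scale $2/(\epsilon n_j)$.
3. Compute $\hat\beta$ and the symmetric matrix $\hat\Gamma$ from (3).
4. Set $x_{j+1}=x_j-B_j\hat\Gamma^{-1}\hat\beta$ and $P_{j+1}=B_j^{-1}\hat\Gamma B_j^{-1}$.

If a point to be played lies outside $\mathcal C$, or if $\hat\Gamma$ is not positive definite, play $0$ in all remaining rounds.

---

**Theorem 4** (Privacy guarantee). *Algorithm 1 is $\epsilon$-differentially private on all costs with values in $[-1,1]$.*

**Theorem 5** (Regret guarantee). *Let $p\ge2$ and $0<\epsilon\le1$. On i.i.d. admissible costs with mean in $\mathcal F_{\rm quad}$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]=O\Big(p\lambda\sqrt T+\frac{p^2\lambda\ell}{\epsilon}\Big).$$

Both proofs are in Appendix B. Since $\lambda=O(\sqrt p)$ when $\epsilon T\le e^{\sqrt p}$, Theorems 2, 4 and 5 give the following.

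**Corollary 6.** *Let $p\ge2$, $\epsilon\le1$, $p^5\le\epsilon T\le e^{\sqrt p}$ and $T\le p^2/\epsilon^2$. The minimax regret of $\epsilon$-differentially private learners on i.i.d. admissible costs with mean in $\mathcal F_{\rm quad}$ is $\Theta(p^{5/2}\log(\epsilon T)/\epsilon)$.*

## 4 Open Questions

We have matched the lower bound only for quadratics at long horizons. Is $5/2$ also the right exponent for general strongly convex costs? Is the term $pT^{1/3}/\epsilon^{2/3}$ tight for quadratics at shorter horizons? Finally, Lemma 7 uses pure privacy, and we do not know whether Theorem 2 holds under $(\epsilon,\delta)$-differential privacy with $\delta=1/\mathrm{poly}(T)$.

## A Proof of the Regret Lower Bound (Theorem 2)

The argument has three parts. Lemma 7 limits the effect of the mean feedback on the transcript $\mathbf w=(w_1,\dots,w_T)$. Lemma 8 deduces that a learner with low regret barely explores half of the directions of $a$. Lemma 9 shows that such a learner cannot locate $u$. We combine them in Section A.4.

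### A.1 Privacy limits the effect of the mean feedback

A *mean rule* $\mu$ is a sequence of measurable functions $\mu_t(w_1,\dots,w_t)\in[-1/4,1/4]$. Running the learner against $\mu$ means giving it the feedback $\mu_t+\xi_t$ in round $t$. A mean rule need not come from convex costs.

**Lemma 7.** *There is a probability measure $\nu$ such that, against every mean rule $\mu$, the transcript has a positive density $\pi_\mu$ with respect to $\nu$. Outside a single $\nu$-null set, all mean rules $\mu,\mu'$ satisfy*
$$|\log\pi_\mu(\mathbf w)-\log\pi_{\mu'}(\mathbf w)|\le4\epsilon\sum_{t=1}^T|\mu_t(\mathbf w)-\mu'_t(\mathbf w)|.$$

*Proof.* Let $q(w)=\|w\|^2/4$. For $y\in[-3/4,3/4]^T$, the costs $q+y_t$ belong to both classes. In a reference experiment, draw $y$ uniformly and run the learner on these costs. Let $\nu$ be the law of $\mathbf w$, and let $\kappa(\mathbf w,y)$ be a jointly measurable density of $\mathbf w$ given $y$ with respect to $\nu$. By privacy and Fubini's theorem, for $\nu$-almost every $\mathbf w$ and every $t$,
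$$0<\kappa(\mathbf w,y)\le e^\epsilon\kappa(\mathbf w,y')\tag{4}$$
for almost every pair $y,y'$ differing only in coordinate $t$.

Against $\mu$, define $y_t$ as the feedback minus $q(w_t)$. Given the past and $w_t$, it is uniform on the interval $I_t(\mathbf w)\subseteq[-3/4,3/4]$ of length $1/2$ centered at $\mu_t-q(w_t)$. The learner responds to a given history in the same way in both experiments. So $(\mathbf w,y)$ has density $3^T\prod_t\mathbf 1[y_t\in I_t(\mathbf w)]$ relative to the reference experiment. Integrating out $y$ shows that $\pi_\mu(\mathbf w)$ is the average of $\kappa(\mathbf w,\cdot)$ over the box $\prod_tI_t(\mathbf w)$.

Shifting one side of this box by $z$ replaces a fraction at most $2|z|$ of that side. By (4), the average changes by a factor at most $1+2|z|(e^\epsilon-1)\le e^{4\epsilon|z|}$. Shift the sides one at a time. $\square$

From now on, running the learner on $(W,u)$ means running it against the mean rule $\mathrm{clip}(f_{W,u}(w_t))$, where clip is the projection onto $[-1/4,1/4]$. For good pairs the clipping has no effect.

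### A.2 Low regret implies little exploration

Let $\mathcal G$ be the law of an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries. The standard bound $\Pr[\|W\|>2+z]\le e^{-mz^2/2}$ gives $\|W\|\le5$ with probability at least $0.98$. Let $\mathcal G_5$ be $\mathcal G$ conditioned on this event. Fix the constants $\gamma=e^{-26}$ and $K=1+\gamma^{-2}$.

**Lemma 8.** *Fix $u$ and an integer $L\ge1$. Draw $W\sim\mathcal G_5$ and run the learner on $(W,u)$. Suppose that*
$$\mathbb E\sum_t\varphi(\rho_t)\le R\le\gamma^2d^{5/2}L/\epsilon.$$
*Then, with probability at least $4/5$, there is an orthogonal projection $Q$ on $\mathbb R^d$ of rank at least $d/2$ with*
$$\sum_t\varphi\big(K^{-L}\|Qa_t\|\big)\le\frac{10R}{\gamma^2}+\frac{20dL}{\epsilon}.$$

*Proof.* Let $N=dL$, so that $\epsilon R\le\gamma^2m^{3/2}N$.

**The observer.** The observer starts with $A_1=I$ and $Z_1=W+G$, where $G\sim\mathcal G$ is independent. In round $t$ put
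$$\omega_t=(a_t^\top A_t^{-1}a_t)^{1/2}.$$
Call the round *close* if $\rho_t\le\gamma\omega_t$. Call it *active* if fewer than $N$ hits, defined next, occurred before it. An active round is *tested* with probability $\epsilon\varphi(\omega_t)/2$, using an independent uniform coin. A tested round that is close is a *hit*.

On a hit, the observer sets $v_t=a_t/(\gamma\omega_t)$ and receives $Y_t=Wv_t+g_t$, with independent $g_t\sim\mathcal N(0,I/m)$. It then updates
$$A_{t+1}=A_t+v_tv_t^\top,\qquad Z_{t+1}=(Z_tA_t+Y_tv_t^\top)A_{t+1}^{-1}.$$
In other rounds it changes nothing. Since $A_t\succeq I$, we have $\omega_t\le1$, so the test probability is at most 1. Tested rounds have $\omega_t>0$. Each hit multiplies $\det A_t$ by $K$, because $v_t^\top A_t^{-1}v_t=\gamma^{-2}$.

Let $\mathbb P$ be the law of this process; unmarked expectations refer to $\mathbb P$. There are at most $N$ hits, and $\varphi(\omega_t)\le\varphi(\rho_t)/\gamma^2$ in rounds that are not close. Therefore
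$$\mathbb E\sum_{t\text{ active, close}}\varphi(\omega_t)\le\frac{2N}\epsilon,\qquad\mathbb E\sum_{t\text{ active}}\varphi(\omega_t)\le\frac{2N}\epsilon+\frac R{\gamma^2}.\tag{5}$$
In particular, the expected number of tests is at most $2m^{3/2}N$. With $J=40m^{3/2}N$, there are more than $J$ tests with probability at most $1/20$. Let $\mathcal E$ be the event that there are $N$ hits and at most $J$ tests. We will show that $\mathbb P(\mathcal E)\le1/20$.

**A simulated process.** The observer's estimate of $\rho_t$ is
$$\tilde\rho_t=\big(\|b_t-Z_ta_t\|^2-\omega_t^2\big)_+^{1/2}.$$
Define $\tilde{\mathbb P}$ by making two changes to $\mathbb P$. First, $W\sim\mathcal G$. Second, in active rounds the mean feedback is computed with $\tilde\rho_t$ in place of $\rho_t$, and then clipped.

Once $W$, $G$, the $g_t$ and the coins are fixed, each process runs the learner against a mean rule. For the joint laws of these variables and the transcript, Lemma 7 gives
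$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le\log\frac1{0.98}+4\epsilon\theta\,\mathbb E\sum_{t\text{ active}}|\varphi(\tilde\rho_t)-\varphi(\rho_t)|.\tag{6}$$

Under $\mathbb P$, condition on $W$, the transcript and the coins. This fixes the hits and the matrices $A_t$, and does not change the law of $G$ and the $g_t$. Since
$$Z_t-W=\Big(G+\sum_{\text{hits }\tau<t}g_\tau v_\tau^\top\Big)A_t^{-1},$$
the vector $\zeta_t=(Z_t-W)a_t$ has law $\mathcal N(0,\omega_t^2I/m)$. Put
$$D_t=-2\langle b_t-Wa_t,\zeta_t\rangle+\|\zeta_t\|^2-\omega_t^2.$$
Then $|\tilde\rho_t^2-\rho_t^2|\le|D_t|$. Writing $\mathbb E'$ for the conditional expectation, we have $\mathbb E'D_t^2=(4\rho_t^2\omega_t^2+2\omega_t^4)/m$. Hence $\mathbb E'|D_t|\le2\omega_t(\rho_t+\omega_t)/\sqrt m$.

If the round is not close, use $\omega_t<\rho_t/\gamma$ and $|\tilde\rho_t-\rho_t|\le|D_t|/\rho_t$. If it is close, use $\rho_t\le\omega_t$ and $|\tilde\rho_t-\rho_t|\le|D_t|^{1/2}$. For either choice of $\varphi$ we get
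$$\mathbb E'|\varphi(\tilde\rho_t)-\varphi(\rho_t)|\le\begin{cases}4\varphi(\rho_t)/(\gamma^2\sqrt m)&\text{if round $t$ is not close},\\4\varphi(\omega_t)&\text{if it is close}.\end{cases}$$
Together with (5) and (6), this yields
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le\log\frac1{0.98}+\frac{16\theta\epsilon R}{\gamma^2\sqrt m}+32\theta N\le\frac{mN}{10}.\tag{7}$$

**Hits are rare in the simulated process.** Number the tests in order of occurrence, and fix a set $S$ of $N$ positive integers not exceeding $J$. Let $\tilde{\mathbb P}_S$ be the variant of $\tilde{\mathbb P}$ that declares a test to be a hit exactly when its number is in $S$, whether or not the round is close.

Drive the two processes with the same randomness. If the hits of $\tilde{\mathbb P}$ are exactly the tests in $S$, the processes coincide. So
$$\tilde{\mathbb P}(\text{the hits are }S)\le\tilde{\mathbb P}_S(\text{all $N$ declared hits occur and are close}).$$
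If the $i$th declared hit occurs in round $t$, let
$$\chi_i=\exp\Big(\frac m2-\frac m2\Big\|\frac{b_t}{\gamma\omega_t}-Wv_t\Big\|^2\Big).$$
Let $\chi_i=0$ if it never occurs. A close round has $\chi_i\ge1$, so the last probability is at most $\tilde{\mathbb E}_S[\chi_1\cdots\chi_N]$.

Suppose the $i$th declared hit occurs in round $t$. Let $\mathcal H$ consist of $Z_1$, the earlier $Y_\tau$, the earlier feedback, and the points and coins through round $t$. Up to this time, $\tilde{\mathbb P}_S$ uses $W$ only through $Z_1$ and the $Y_\tau$, and each $v_\tau$ is a function of the history before $Y_\tau$. By Bayes' rule, given $\mathcal H$ the rows of $W$ are independent Gaussians with precision matrix $m(I+A_t)$.

Reweight this conditional law by $\chi_1\cdots\chi_{i-1}$. The rows remain independent Gaussians, and their precision increases by $m\sum_\tau v_\tau v_\tau^\top=m(A_t-I)$. It is now $2mA_t$, so $Wv_t$ has covariance $I/(2m\gamma^2)$. A Gaussian integral shows that, whatever the mean of $Wv_t$, the reweighted expectation of $\chi_i$ is at most
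$$e^{m/2}\Big(1+\frac1{2\gamma^2}\Big)^{-m/2}\le(3\gamma)^m.$$
Averaging over $\mathcal H$ gives $\tilde{\mathbb E}_S[\chi_1\cdots\chi_i]\le(3\gamma)^m\,\tilde{\mathbb E}_S[\chi_1\cdots\chi_{i-1}]$. There are at most $(eJ/N)^N$ sets $S$, so
$$\tilde{\mathbb P}(\mathcal E)\le\big(40e\,m^{3/2}(3\gamma)^m\big)^N\le e^{-20mN}.\tag{8}$$

**Conclusion.** By data processing, (7) and (8),
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})+\log2}{\log(1/\tilde{\mathbb P}(\mathcal E))}\le\frac1{20}.$$
So with probability at least $9/10$ there are fewer than $N$ hits, and then every round is active. By (5) and Markov's inequality, with probability at least $4/5$ we have in addition $\sum_t\varphi(\omega_t)\le10R/\gamma^2+20N/\epsilon$.

On this event, $A_{T+1}\succeq I$ has determinant at most $K^{dL}$. Hence at least $d/2$ of its eigenvalues are at most $K^{2L}$. Let $Q$ project onto the corresponding eigenvectors. Since $A_t\preceq A_{T+1}$, we have $\omega_t\ge K^{-L}\|Qa_t\|$ for all $t$. $\square$

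### A.3 Little exploration leaves the minimizer unknown

**Lemma 9.** *Fix $W$, draw $u\sim\mathcal N(0,s^2I_d)$, and run the learner on $(W,u)$. The following holds for almost every transcript. If some orthogonal projection $Q$ of rank at least $d/2$ satisfies*
$$\epsilon hs\sum_t\|Qa_t\|\le d/2,\tag{9}$$
*then the posterior law of $u$ gives mass at most $1/10$ to every ball of radius $r=s\sqrt d/64$.*

*Proof.* Fix the transcript and $Q$, and let $k$ be the rank of $Q$. Condition further on $(I-Q)u$, and view $x=Qu$ as a point of $\mathbb R^k$. Its density is $\psi(x)\Lambda(x)/\int\psi\Lambda$, where $\psi$ is the density of $\mathcal N(0,s^2I_k)$ and $\Lambda$ is the likelihood of the transcript. By Lemma 7 and $8\theta\le1$,
$$\log\Lambda(x')\ge\log\Lambda(x)-\epsilon h\sum_t|\langle Qa_t,x'-x\rangle|.$$
Fix $x$ and draw $x'\sim\mathcal N(x,s^2I_k)$, so that $\mathbb E|\langle Qa_t,x'-x\rangle|\le s\|Qa_t\|$. Jensen's inequality and (9) give
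$$\int\psi\Lambda=\mathbb E\,\frac{\psi(x')\Lambda(x')}{\psi(x'-x)}\ge\Lambda(x)\exp\Big(-\frac{\|x\|^2}{2s^2}-k\Big).$$
The density of $x$ is therefore everywhere at most $e^k(2\pi s^2)^{-k/2}$.

A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. As $r^2/(ks^2)\le1/2048$, its mass is at most $(e^3/2048)^{k/2}\le1/10$. Averaging over $(I-Q)u$ proves the lemma. $\square$

### A.4 Combining the lemmas

*Proof of Theorem 2.* We first show that the regret is $\Omega(R_0)$ whenever a number $R_0$ and an integer $L\ge1$ satisfy
$$\frac{dL}\epsilon\le R_0\le\frac{d^{5/2}L}\epsilon,\qquad R_0\le T,\qquad K^{L-1}R_0^{3/2}\le\frac{d^{3/2}\sqrt T}\epsilon.\tag{10}$$
Take $h=R_0/T$ for $\mathcal F_{\rm quad}$, and recall that $h=1$ for $\mathcal F_{\rm sc}$. Let $c=(12800K)^{-2}$ and $R=cR_0$. Suppose for contradiction that the expected regret is at most $\theta R$ for every good pair. Set
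$$r=\sqrt{\frac{10R}{hT}}\le\sqrt{10c},\qquad s=\frac{64r}{\sqrt d}.$$

Draw $W\sim\mathcal G_5$ and $u\sim\mathcal N(0,s^2I_d)$ independently. Since $s\sqrt d\le1/120$, Markov's inequality gives $\|u\|\le1/12$ with probability at least $0.99$. For each such $u$, identity (2) has two consequences.

1. The average $\bar a=\frac1T\sum_ta_t$ satisfies $hT\,\mathbb E\|\bar a-u\|^2\le R$. So $\|\bar a-u\|\le r$ with probability at least $9/10$.
2. Lemma 8 applies, because $c\le\gamma^2$. So with probability at least $4/5$, some projection $Q$ of rank at least $d/2$ has $\sum_t\varphi(K^{-L}\|Qa_t\|)\le30R_0$.

For $\mathcal F_{\rm quad}$, the second statement and Cauchy–Schwarz give $\sum_t\|Qa_t\|\le K^L\sqrt{30R_0T}$. For $\mathcal F_{\rm sc}$, the bound $\varphi(x)\ge x$ gives $\sum_t\|Qa_t\|\le30K^LR_0$. In both cases, using (10),
$$\epsilon hs\sum_t\|Qa_t\|\le6400\sqrt c\,\frac{\epsilon K^LR_0^{3/2}}{\sqrt{dT}}\le6400K\sqrt c\;d=\frac d2.$$
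Thus, with probability at least $0.99\cdot0.7$, the transcript satisfies (9) and $\|\bar a-u\|\le r$. But $\bar a$ is a function of the transcript, so Lemma 9 bounds this probability by $1/10$. This contradiction shows that some good pair has expected regret greater than $\theta cR_0$.

It remains to choose $L$ and $R_0$. Let $n=\epsilon T\ge d^{3/2}$.

- If $n<d^{9/2}$, take $L=1$ and $R_0=dn^{1/3}/\epsilon=dT^{1/3}/\epsilon^{2/3}$.
- If $n\ge d^{9/2}$, let $L$ be the largest integer with $K^{2(L-1)}L^3\le n/d^{9/2}$, and take $R_0=d^{5/2}L/\epsilon$. By maximality, $L=\Omega(\log(e+n/d^{9/2}))$.

Substitution verifies (10) in both cases. Since $p/3\le d\le p$, the main bound follows.

Finally, suppose $n\ge p^5$ and put $z=n/p^{9/2}\ge n^{1/10}$. The two terms of the minimum are $p^{5/2}z^{1/3}/\epsilon$ and $p^{5/2}\log(e+z)/\epsilon$. Both are $\Omega(p^{5/2}\log n/\epsilon)$. $\square$

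## B Privacy and Regret Guarantees for Algorithm 1

### B.1 Privacy guarantee

*Proof of Theorem 4.* The rounds are divided into blocks in advance. The point played in a block is a function of the earlier noisy averages, so it suffices to show that the sequence of noisy averages is private. Its density is a product of conditional Laplace densities, one per complete block. Changing one cost affects at most one factor, and moves its center by at most $2/n_j$. That factor changes by a ratio of at most $e^\epsilon$. $\square$

### B.2 Regret guarantee

*Proof of Theorem 5.* Let $f(w)=f^*+\|w-w^*\|_M^2$ be the mean cost, where $\|z\|_M^2=z^\top Mz$. Put $F_j(w)=f(w)+\Delta_j\|w\|^2$ and $M_j=M+\Delta_jI$. The minimizer $w_j^*=M_j^{-1}Mw^*$ of $F_j$ has norm at most $1/2$. From $F_j(w_j^*)\le F_j(w^*)$ we also get $\|w_j^*-w^*\|_M^2\le\Delta_j/4$.

Stage $j$ estimates the coefficients $\beta$ and $\Gamma=B_jM_jB_j$ of $g(v)=F_j(x_j+B_jv)$. Call the stage *accurate* if $\|\hat\beta-\beta\|$ and $\|\hat\Gamma-\Gamma\|$ are both at most $10^{-5}\Delta_j$. Lemma 10 shows that stages are usually accurate, and Lemma 11 shows that accurate stages keep the regret per round small.

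**Lemma 10.** *Given the earlier stages, a complete stage whose points lie in $\mathcal C$ is accurate with probability at least $1-O(e^{-2\ell})$.*

*Proof.* Arrange the errors in the symmetric matrix with blocks $\hat\Gamma-\Gamma$, $\hat\beta-\beta$, $(\hat\beta-\beta)^\top$ and $0$. Write it as $E_1+E_2$, the sampling part plus the Laplace part. Every value in (3) uses fresh rounds, so each part has independent centered entries on and above the diagonal.

A symmetric matrix of order $p+1$ with such entries, all of sub-Gaussian norm at most $\sigma$, has norm $O(\sigma(\sqrt p+z))$ except with probability $4e^{-z^2}$ [Ver18, Corollary 4.4.8]. Hence $\|E_1\|=O(\lambda/\sqrt{n_j})$ except with probability $4e^{-2\ell}$.

For $E_2$, let $\sigma=2/(\epsilon n_j)$. Latała's theorem [Lat05] implies that a matrix of order $p+1$ with independent centered entries of fourth moment $O(\sigma^4)$ has expected norm $O(\sigma\sqrt p)$. Applying it to the two triangular parts gives $\mathbb E\|E_2\|=O(\sigma\sqrt p)$.

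By the Poincaré inequality, an $O(1)$-Lipschitz function of independent Laplace variables of scale $\sigma$ exceeds its mean by more than $O(\sigma z)$ with probability $O(e^{-z})$ [Led01]. The norm $\|E_2\|$ is such a function. So $\|E_2\|=O(\lambda/(\epsilon n_j))$ except with probability $O(e^{-2\ell})$. Taking $C_0$ large proves the lemma. $\square$

**Lemma 11.** *If all stages before $j$ are accurate, then*
$$\tfrac12M_j\preceq P_j\preceq4M_j,\qquad\|x_j\|\le\tfrac34,\qquad\|x_j-w^*\|_M^2\le2\Delta_j.\tag{11}$$
*Moreover, every point $w$ of stage $j$ lies in $\mathcal C$ and has $f(w)-f^*\le3\Delta_j$.*

*Proof.* Statement (11) holds for $j=0$. Assume it for $j$. The points in (3) have $\|v\|\le\sqrt2$, so
$$\|B_jv\|_{M_j}^2\le2\|B_jv\|_{P_j}^2\le\Delta_j/16.$$
Since $M_j\succeq\Delta_jI$ and $M_j\succeq M$, this gives $\|B_jv\|\le1/4$ and $f(x_j+B_jv)-f^*\le(\sqrt2+1/4)^2\Delta_j\le3\Delta_j$.

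Now suppose stage $j$ is accurate. By (11), $\frac{\Delta_j}{256}I\preceq\Gamma\preceq\frac{\Delta_j}{32}I$. Hence $\frac12\Gamma\preceq\hat\Gamma\preceq\frac32\Gamma$, that is, $\frac12M_j\preceq P_{j+1}\preceq\frac32M_j$. As $M_{j+1}\preceq M_j\preceq2M_{j+1}$, the first part of (11) holds for $j+1$.

The minimizer $v^*=-\Gamma^{-1}\beta$ of $g$ has $\|v^*\|_\Gamma^2=F_j(x_j)-F_j(w_j^*)\le3\Delta_j$, so $\|v^*\|\le28$. For $\hat v=-\hat\Gamma^{-1}\hat\beta$,
$$\|\hat v-v^*\|=\big\|\hat\Gamma^{-1}\big(\hat\beta-\beta+(\hat\Gamma-\Gamma)v^*\big)\big\|\le512\cdot29\cdot10^{-5}\le1.$$
Therefore $\|x_{j+1}-w_j^*\|_{M_j}=\|\hat v-v^*\|_\Gamma\le\sqrt{\Delta_j}/4$. It follows that $\|x_{j+1}\|\le3/4$ and $\|x_{j+1}-w^*\|_M\le\frac34\sqrt{\Delta_j}\le\sqrt{2\Delta_{j+1}}$. $\square$

Since $n_j\ge2^j/\epsilon$, only $O(\ell)$ stages are begun. By Lemmas 10 and 11, the event that some complete stage is inaccurate contributes $O(T\ell e^{-2\ell})=O(1/\epsilon)$ to $\mathbb E\sum_t(f(w_t)-f^*)$.

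Stage $j$ has at most $4p^2n_j$ rounds. When the earlier stages are accurate, it contributes at most
$$3\Delta_j\min\{T,4p^2n_j\}=O\Big(\frac{p^2\lambda}\epsilon+\min\Big\{T\Delta_j,\frac{p^2\lambda^2}{\Delta_j}\Big\}\Big).$$
Over all stages, the first terms sum to $O(p^2\lambda\ell/\epsilon)$. The minima form two geometric series with total $O(p\lambda\sqrt T)$.

It remains to pass from $f$ to the costs $f_t$. Each $f_t$ is independent of $w_t$, so $\mathbb E\sum_tf_t(w_t)=\mathbb E\sum_tf(w_t)$. For the same reason, full-information online gradient descent has expected total cost at least $Tf^*$. Its regret is $O(\sqrt T)$ on every admissible sequence [Zin03]. Hence $\mathbb E\min_{w\in\mathcal C}\sum_tf_t(w)\ge Tf^*-O(\sqrt T)$, and the theorem follows. $\square$
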